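# Recommender Systems for Social Learning with Privately Known Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform learns whether a product is good from conclusive good news generated by its users, and it steers those users through what it tells them. Che and Hörner (2018) found the optimal policy when all users have the same cost of consumption. We find it for an arbitrary distribution of privately known costs, among mechanisms that may screen users but use no secret aggregate lottery. Two messages suffice, and exploration stops at a belief given by an explicit formula. This belief equals the first-best one if and only if costs are identical or come arbitrarily close to zero. When the prior lies strictly below the support of costs, the platform aims its recommendation at a marginal user whose cost never falls over time. That policy is also optimal among policies that use secret lotteries but do not screen. Finally, we characterize the cost distributions for which full transparency is optimal at all parameter values. For smooth, positive, nonincreasing cost densities, we give a corresponding characterization for arbitrary Lévy feedback and policies without screening. *JEL Codes:* D82, D83.

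## I. Introduction

A recommendation that persuades one user leaves another unmoved. A viewer with a free weekend will try a film on a faint hint, while a viewer with one free evening wants near certainty. A platform seldom knows which of the two it is addressing, and it needs both of them to find out whether the film is any good.

Che and Hörner (2018) study how a platform should induce such exploration. In their main result, Proposition 1, every user has the same known cost. The platform recommends the product after good news. Without news it "spams," recommending the product as often as users will tolerate, until its belief reaches the threshold at which an unconstrained planner would stop. Incentives therefore slow exploration without changing its total amount. For privately known costs, the same authors show that spam is useless if costs are uniform on the unit interval (Che and Hörner 2015). These two distributions lead to opposite prescriptions.

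This paper solves the problem for every cost distribution, with or without atoms. The new difficulty is that the platform must choose whom to persuade. Frequent spam is followed only by low-cost users, so the others miss the product even when it is known to be good. Rare spam is followed by more users but creates fewer trials. There are three results.

The first describes the optimal *deterministic mechanism* for any prior. Such a mechanism may ask users for their costs and may randomize independently across users, but it uses no secret aggregate lottery. The optimum asks no questions and sends at most two messages at each date. Its value solves one scalar differential equation, and its stopping threshold is explicit and independent of the prior. If the lowest cost is positive, any dispersion in costs pushes this threshold strictly above the efficient one.

The second concerns the *cold start*, in which the prior is below the lowest cost. The optimal policy is then Che and Hörner's spam rule applied to a target cost that weakly rises over time. Exploration can have more than one peak. The policy also cannot be improved by secret lotteries, provided users are not screened.

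The third identifies when full transparency is optimal among deterministic mechanisms for all parameter values. This holds exactly when a certain ratio of regret to exploration is monotone. For uniform costs the ratio is constant, so that case lies on the boundary. Among smooth, positive, nonincreasing densities, concavity of the same ratio is necessary and sufficient for transparency to be an optimal disclosure policy for all parameters and all Lévy feedback processes.

Section II gives an example, and Section III the model. Sections IV, V and VI present the results for good news. Section VII treats general feedback. Section VIII discusses earlier work, and Section IX concludes. Proofs are in the appendices.

## II. Illustrative Example

A film is worth 1 with probability $1/3$ and 0 otherwise. Half of the users have cost $1/2$ and half have cost $3/4$. Consider a date by which the platform has discovered a good film with probability $1/2$.

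Suppose the platform recommends the film to everyone after a discovery and to a fraction $s$ of users otherwise. A recommendation then induces the belief $(1+s)/(1+5s)$. Three choices stand out.

| Spam $s$ | Belief | Who follows | Consumption without news | Current surplus |
|---|---|---|---|---|
| $1/3$ | $1/2$ | low-cost users | $1/6$ | $0$ |
| $1/11$ | $3/4$ | all users | $1/11$ | $1/33$ |
| $0$ | $1$ | all users | $0$ | $1/16$ |

Let a unit of consumption without news be worth $\theta$ to later users. The first row is the best of the three if $\theta>2/5$, the second if $17/48<\theta<2/5$, and the third if $\theta<17/48$. Spamming as much as possible is thus no longer a complete prescription. The right target depends on the value of exploration, which in turn depends on the targets chosen later.

## III. Model

A product has quality $\omega\in\{0,1\}$, with prior $p^0=\Pr[\omega=1]\in(0,1)$ and prior odds $\ell^0=p^0/(1-p^0)$. A unit flow of short-lived agents arrives at each date $t\ge0$. An agent with cost $c$ gets $\omega-c$ if he consumes and 0 otherwise. There are no transfers.

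Costs are private, independent of $\omega$, and drawn from an arbitrary distribution $H$ on $(0,1)$. Let $\underline c$ be the infimum of its support. Write $k=c/(1-c)$, $\underline k=\underline c/(1-\underline c)$ and $v=\int(1-c)\,dH(c)$. When $H$ is degenerate, this is Che and Hörner's baseline model.

**The designer's signal.** Let $a_t$, called *exploration*, be the mass that consumes at $t$ when no news has arrived. A good product generates conclusive news at rate $\lambda(\rho+a_t)$, where $\lambda>0$ and $\rho>0$ is background learning. A bad product generates none. Without news, the designer's odds satisfy

$$\dot\ell_t=-\lambda(\rho+a_t)\ell_t,\qquad \ell_0=\ell^0. \tag{1}$$

**The designer's policy.** The designer commits to a measurable policy. An agent knows the policy and the date, sees only his own message, and acts optimally. Ties are broken as the designer wishes. We use two classes of policies, both of which contain Che and Hörner's recommendation rules.

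- In a *deterministic mechanism*, each agent may submit a report. His message is drawn, independently across agents, from a distribution that depends on the date, his report and the news. The path $(a_t,\ell_t)$ is deterministic.
- In a *random disclosure policy*, there are no reports. Messages may also depend on a random variable $\xi$ that the designer draws at date 0 and keeps secret. Agents then do not know the path $(a_t,\ell_t)$.

A lottery over deterministic mechanisms whose outcome is announced only averages their values, so it cannot help.

**The designer's objective.** The designer maximizes agents' expected surplus, discounted at rate $r>0$. Let *flow regret* $\Phi_t$ be the shortfall of expected flow surplus from its full-information level $p^0v$, divided by $1-p^0$. Her problem is to minimize
$$\mathcal R=\int_0^\infty re^{-rt}\Phi_t\,dt.$$

Two functions of an agent's posterior odds $y$ summarize the cost distribution:

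$$F(y)=H\Big(\frac{y}{1+y}\Big),\qquad \varphi(y)=\int\min\{c,(1-c)y\}\,dH(c). \tag{2}$$

The first is the mass willing to consume. The second measures regret. It is bounded, nondecreasing and concave, with $\varphi(y)\le vy$ and equality for $y\le\underline k$. We write $S(y)=vy-\varphi(y)$ for the corresponding surplus.

**Benchmarks.** Under *full transparency* the designer reports her belief, and indifferent agents consume. In the *first best* she observes costs and dictates consumption.

## IV. Optimal Recommendation Policy

We first describe what can be achieved at one date. Let $\mathcal L(\ell)$ be the set of laws of real random variables $L$ with
$$L\ge\ell,\qquad \mathbb E L\le\ell^0.$$
One should think of $L$ as an agent's posterior odds when the designer has no news. Slack in the second inequality means that news is sometimes announced outright.

**Lemma 1.** *Consider deterministic mechanisms at a date with $\ell_t=\ell$.*

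*(i) For every $L\in\mathcal L(\ell)$, the designer can obtain flow regret $\mathbb E\varphi(L)$ and exploration $\mathbb EF(L)$ without reports.*

*(ii) For every mechanism, there is an $L\in\mathcal L(\ell)$ such that flow regret equals $\mathbb E\varphi(L)$ and exploration is at most $\mathbb EF(L)$.*

Let $z(\ell)$ stand for continuation regret, and consider the equation

$$\lambda\ell z'(\ell)=r\mu(\ell),\qquad \mu(\ell):=\min_{L\in\mathcal L(\ell)}\frac{\mathbb E\varphi(L)-z(\ell)}{\rho+\mathbb EF(L)}. \tag{3}$$

The number $\mu(\ell)$ is the shadow value of exploration. Put $\kappa=\lambda/(r+\lambda\rho)$.

**Proposition 2.** *Let $H$ and $p^0$ be arbitrary, and consider deterministic mechanisms.*

*(i) Equation (3) has exactly one continuously differentiable solution on $(0,\ell^0]$ with $0\le z\le\varphi$. The minimal regret is $z(\ell^0)$. It is attained without reports by using a minimizer in (3) at each $\ell_t$. The minimizer can be chosen either constant or two-valued with mean $\ell^0$, so at most two messages are needed at each date.*

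*(ii) Under every optimal mechanism and for almost every $t$, exploration is positive if $\ell_t>\ell^*$ and zero if $\ell_t<\ell^*$, where*

$$\ell^*=\inf_{y:\,F(y)>0}\ \frac{\varphi(y)}{v\,(1+\kappa F(y))}. \tag{4}$$

*(iii) First-best exploration has the same cutoff property, with threshold*

$$\ell^{FB}=\frac{\underline c}{1-\underline c+\kappa v}. \tag{5}$$

*We have $\ell^{FB}\le\ell^*$, with equality if and only if $H$ is degenerate or $\underline c=0$.*

To understand (4), consider the last moment of exploration. Afterward only background learning remains, which makes a unit of exploration worth $\kappa v\ell$. Raising an agent's odds from $\ell$ to $y$ yields exploration $F(y)$ and adds $\varphi(y)-v\ell$ to regret. The designer continues as long as some $y$ makes this trade worthwhile.

The inefficiency in part (iii) has two sources. A message that induces odds $y$ makes all types with $k\le y$ explore, although the planner would use only the cheapest. It also keeps the types with $k>y$ from consuming after some good news.

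If $H$ is degenerate, (4) gives Che and Hörner's threshold $k/(1+\kappa)$. For general $H$, the following is immediate from (4), with the last claim obtained by letting $y\to\infty$.

**Corollary 3.** *The threshold $\ell^*$ does not depend on the prior. It is nondecreasing in $r$ and $\rho$ and nonincreasing in $\lambda$. It is no higher than the threshold of a population in which everyone has the mean cost.*

## V. Recommendations in a Cold Start

In Che and Hörner's model, incentives constrain the designer when no one would consume at the prior. In that case the general solution has a sharper form.

Say that the designer *targets* $y$ if she recommends the product to everyone after news and otherwise to the fraction

$$s=\frac{\ell^0-\ell}{y-\ell}. \tag{6}$$

A recommendation then induces odds $y$ and is followed by the agents with $k\le y$. Expression (6) is Che and Hörner's spamming capacity for the cost $y/(1+y)$.

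**Proposition 4.** *Suppose $p^0<\underline c$.*

*(i) The following policy is optimal among deterministic mechanisms. At dates $t>0$ with $\ell_t>\ell^*$, the designer targets*

$$y_t\in\arg\max_{y\ge\underline k}\ \frac{S(y)+\mu(\ell_t)F(y)}{y-\ell_t}. \tag{7}$$

*Once $\ell_t\le\ell^*$, she is fully transparent.*

*(ii) The target $y_t$ is nondecreasing in $t$ and does not exceed any minimizer in (4).*

*(iii) The same policy is optimal among random disclosure policies.*

The quantity $\ell^0-\ell_t$ is the designer's stock of credibility. A recommendation with target $y$ uses $y-\ell_t$ units of it and returns surplus $S(y)$ and exploration $F(y)$. Rule (7) maximizes the return per unit. The proof shows that this maximal return falls over time, so the designer moves toward recommendations that use more credibility and convince more users. For degenerate $H$ the target is always $k$, and we recover Che and Hörner's policy.

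Part (iii) does not follow from averaging. With a secret lottery, a recommendation need only be credible on average across realizations. Some realizations can therefore explore faster than any deterministic mechanism. The proof gives a bound that holds for each realization separately.

For the distribution in Section II, we have $\ell^0=1/2$, $k\in\{1,3\}$ and $v=3/8$. If $\kappa=9$, then $\ell^*=1/6$ and $\ell^{FB}=4/31$. Let $B_t$ be the maximum in (7). The target is 1 when $B_t(1+\ell_t)>1/2$ and 3 when the reverse inequality holds. This product starts at $9/16$ or more and falls to $7/16$, so the target switches once. At the switch, exploration drops from $(\ell^0-\ell)/(2-2\ell)$ to $(\ell^0-\ell)/(3-\ell)$ and then rises again. It has two peaks, whereas it has one when costs are identical.

## VI. Full Transparency

The ratio $F(y)/\varphi(y)$ is the exploration obtained per unit of regret from agents who hold odds $y$. When there is no news, the designer can only make agents more optimistic than she is. Her ability to gain from this depends on whether optimism raises the ratio.

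**Proposition 5.** *Fix $H$. Full transparency is optimal among deterministic mechanisms for all $(p^0,r,\lambda,\rho)$ if and only if $F/\varphi$ is nonincreasing on $(0,\infty)$. For a density proportional to $c^{m-1}(1-c)^{n-1}$, with $m,n>0$, this holds if and only if $m\le1$.*

For uniform costs $F/\varphi\equiv2$, which gives the result of Che and Hörner (2015). For the density $mc^{m-1}$ with any $m>1$, however close to 1, transparency is suboptimal at some parameter values.

## VII. Extension: General Feedback

The preceding results use the fact that the designer holds only two possible beliefs at each date. With richer feedback she can also pool intermediate beliefs.

Let $Z$ be a process that, conditional on $\omega$, is a Lévy process whose law depends on $\omega$. By date $t$ the designer has observed $Z$ up to the *exposure*
$$x_t=\int_0^t(\rho+a_\tau)\,d\tau,$$
where $a_\tau$ is now realized consumption. This covers Brownian signals, good and bad news that may or may not be conclusive, and their combinations. In a random disclosure policy, messages may depend on $\xi$ and on everything observed so far. In particular, each $x_t$ is a stopping time for the filtration generated by $\xi$ and $Z$.

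**Proposition 6.** *Suppose $H$ has a positive, continuously differentiable, nonincreasing density on $(0,1)$. Full transparency is optimal among random disclosure policies for every Lévy feedback process and all $(p^0,r,\rho)$ if and only if $\varphi/F$ is concave on $(0,\infty)$. If concavity fails, transparency is suboptimal under Brownian feedback for some $(r,\rho)$.*

A positive concave function on $(0,\infty)$ is nondecreasing, so this condition implies the one in Proposition 5. It holds for $H(c)=c^m$ with $m\le1$ and for $H(c)=1-(1-c)^n$ with $n\ge1$. In particular, the optimality of transparency under uniform costs does not depend on news being conclusive.

## VIII. Related Literature

The model, the spamming capacity and the threshold for identical agents are due to Che and Hörner (2018), who build on the exponential bandits of Keller, Rady and Cripps (2005). Their Proposition 7 treats two *observable* costs. Their working paper (2015) takes up private costs and proves the result for the uniform distribution, as reported in footnote 37 of the published article. We know of no earlier solution for a general distribution of private costs.

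The closest later work is Lyu (2026). He allows inconclusive feedback and uses Lagrangian duality to obtain time-varying recommendation standards. His analysis generalizes the signal, while Propositions 2 and 4 generalize the audience. Our proof of Proposition 4(iii) also attaches a multiplier to each date's constraint.

Kremer, Mansour and Perry (2014) derive an optimal policy when a single trial reveals quality. Immorlica, Mao, Slivkins and Wu (2019) and Dai, Xu, Qi and Jordan (2024) allow private types or costs and give algorithms with asymptotic guarantees. Koh and Li (2026) study long-run efficiency under transparency and under information design when tastes over two products differ. Our criterion is exact discounted welfare.

Several of our tools are borrowed. Working with distributions of posteriors follows Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Lemma 1 adapts the equivalence between screening and plain disclosure due to Kolotilin, Mylovanov, Zapechelnyuk and Li (2017), keeping track of exploration as well as payoffs. The supporting-line test in Appendix V is of the kind Kolotilin (2018) uses for full revelation in static persuasion. The integration by parts in Appendix III is familiar from most rapid approach problems (Spence and Starrett 1975).

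## IX. Conclusion

Among deterministic mechanisms, the cutoff structure of Che and Hörner's policy survives any distribution of private costs, and so do binary messages. The efficiency of the cutoff generally does not. In a cold start, the designer's problem reduces to choosing a marginal user, whose cost weakly rises as the product ages.

Two questions about aggregate randomization remain open. When $p^0\ge\underline c$, we have ruled out gains from secret lotteries only for the distributions that satisfy the conditions of Proposition 6. We also make no claim about mechanisms that combine secret lotteries with screening. These could assign different cost types to different realizations of the lottery, and they may do better.

## Appendix I. Proof of Lemma 1

The events "bad," "good without news" and "good with news" have probabilities $1-p^0$ times $1$, $\ell$ and $\ell^0-\ell$. An agent's strategy consists of a report and a rule for acting on the message. It leads to consumption with some probability $\gamma$ after news and $\alpha$ otherwise. Its payoff is $(1-p^0)(1-c)$ times
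$$(\ell^0-\ell)\gamma+(\ell-k)\alpha.$$
For each $k\ge0$, let $u(k)$ be the supremum of this expression over strategies. Type $c$ contributes $(1-c)(\ell^0-u(k))$ to flow regret.

*Part (ii).* The function $u$ is convex and nonnegative, has slopes in $[-1,0]$, and equals $\ell^0-k$ for $k\le\ell$. Its left derivative therefore defines the law of a finite random variable $L\ge\ell$ through $\Pr[L\ge k]=-u'_-(k)$. Integrating gives
$$\mathbb E\min\{L,k\}=\ell^0-u(k).$$
Hence $\mathbb EL\le\ell^0$, and flow regret is $\mathbb E\varphi(L)$. The strategy chosen by type $k$ gives a line of slope $-\alpha$ that supports $u$ at $k$, so $\alpha\le\Pr[L\ge k]$. Integrating over types bounds exploration by $\mathbb EF(L)$.

*Part (i).* If $\ell=\ell^0$, the designer says nothing. Otherwise let $\pi$ be the law of $L$. Without news she sends a message $y$ drawn from $\pi$. After news she sends $y$ according to the subprobability $(y-\ell)\pi(dy)/(\ell^0-\ell)$, and with the remaining probability she announces the news.

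Message $y$ induces odds $\ell+(y-\ell)=y$. Exploration is thus $\mathbb EF(L)$, and
$$u(k)=\ell^0-\mathbb EL+\mathbb E(L-k)^+=\ell^0-\mathbb E\min\{L,k\}.$$
Flow regret is therefore $\mathbb E\varphi(L)$. ∎

## Appendix II. Proof of Proposition 2

**Step 1: the differential equation.** Define
$$M(\ell,z)=\min_{L\in\mathcal L(\ell)}\frac{(\mathbb E\varphi(L)-z)^+}{\rho+\mathbb EF(L)}.$$
The set $\mathcal L(\ell)$ is weakly compact. The ratio is lower semicontinuous, because $\varphi$ is bounded and continuous and $F$ is bounded and upper semicontinuous. So the minimum is attained. The function $M$ is nonincreasing and $(1/\rho)$-Lipschitz in $z$, and nondecreasing in $\ell$.

It is also continuous in $\ell$. For left continuity, take a weak limit point of minimizers. For right continuity at $\ell<\ell^0$, take a minimizer $L$. Replace it by $\ell+\varepsilon$ with probability $\varepsilon/(\ell^0-\ell)$ and by $L+\varepsilon$ otherwise. The new law belongs to $\mathcal L(\ell+\varepsilon)$, and its ratio converges to that of $L$ as $\varepsilon\downarrow0$.

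Solve $\lambda\ell z'=rM(\ell,z)$ on $[\varepsilon,\ell^0]$ from $z(\varepsilon)=0$. The solution stays in $[0,\varphi]$, since $\varphi$ is nondecreasing and $M(\ell,z)=0$ for $z\ge\varphi(\ell)$. Its derivative lies in $[0,rv/(\lambda\rho)]$. A subsequential limit as $\varepsilon\downarrow0$ solves (3); the positive part can be dropped because $\mathbb E\varphi(L)\ge\varphi(\ell)\ge z$.

The squared difference of two solutions is nonincreasing and vanishes at $0+$. So the solution is unique, on $(0,\ell^0]$ and on every initial subinterval.

The choice $L\equiv\ell$ shows that $\mu\le(\varphi-z)/\rho$. With $\delta=r/(\lambda\rho)$, integration gives $z(\ell)\le\int_0^1\delta w^{\delta-1}\varphi(w\ell)\,dw$. Consequently

$$z(\ell)<\varphi(\ell),\qquad \mu(\ell)>0,\qquad z(\ell)\le z_0(\ell):=\frac{rv\ell}{r+\lambda\rho}. \tag{8}$$

The definition of $\mu$ is equivalent to

$$z(\ell)+\rho\mu(\ell)=\min_{L\in\mathcal L(\ell)}\mathbb E\big[\varphi(L)-\mu(\ell)F(L)\big], \tag{9}$$

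and the two problems have the same minimizers.

**Step 2: two messages.** Every law with finite mean is a mixture of laws with the same mean and at most two support points. So (9) has a minimizer with at most two points. If it has two points and mean below $\ell^0$, weight can be shifted in either direction. The two points then have the same objective value, and the lower point alone is a minimizer. This gives the forms in part (i). In either form, the construction in Lemma 1 uses at most two messages.

For each $\ell$, the laws of these forms make up a compact set. We use the following result of Brown and Purves (1973): a Borel function on a Borel subset of a product of Polish spaces, with compact sections on which it is lower semicontinuous, admits a Borel selection of minimizers. Let $L_\ell$ be such a selection. Inverting
$$t=\int_{\ell_t}^{\ell^0}\frac{d\ell}{\lambda\ell\,(\rho+\mathbb EF(L_\ell))}$$
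gives a solution of (1) under which $L_{\ell_t}$ is used at every date.

**Step 3: verification.** Take any deterministic mechanism. Differentiating $e^{-rt}z(\ell_t)$ and using (1) and (3) yields

$$\mathcal R-z(\ell^0)=\int_0^\infty re^{-rt}\big[\Phi_t-\mu(\ell_t)(\rho+a_t)-z(\ell_t)\big]dt. \tag{10}$$

By Lemma 1 and (9), the bracket is nonnegative. It vanishes for the policy of Step 2, which proves (i). Since $\mu>0$, a mechanism is optimal exactly when, for almost every $t$, its law from Lemma 1(ii) minimizes (9) and $a_t=\mathbb EF(L)$.

**Step 4: the cutoff.** Since $\varphi(y)\le vy$, we have $\ell^*\le\underline k$. Let $\ell<\ell^*$. For every $y>\ell$,
$$\varphi(y)-\kappa v\ell F(y)>v\ell=\varphi(\ell).$$
This follows from (4) if $F(y)>0$, and from $\varphi(y)=vy$ otherwise. Also $z_0+\rho\kappa v\ell=v\ell$ and $\lambda\ell z_0'=r\kappa v\ell$. By uniqueness, $z=z_0$ and $\mu=\kappa v\ell$ below $\ell^*$. The only minimizer there is $L\equiv\ell$, which has no exploration.

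Now let $\ell^*<\ell<\ell^0$, and suppose a minimizer has $\mathbb EF(L)=0$. Then $\varphi(L)=vL$, so minimality forces $L\equiv\ell$. By (8) and (9), $\mu=(v\ell-z)/\rho\ge\kappa v\ell$. By (4), some $y$ with $F(y)>0$ satisfies $\varphi(y)-\mu F(y)<v\ell$. Here $y>\ell$, since $F(\ell)=0$. Moving a small probability from $\ell$ to $y$ is feasible and lowers the objective in (9), a contradiction. With Step 3, this proves (ii).

**Step 5: the first best.** After news everyone consumes. Without news, the planner chooses consumption probabilities $\alpha(c)$. Exploration is $\int\alpha\,dH$, and flow regret is
$$v\ell+\int[c-(1-c)\ell]\,\alpha(c)\,dH(c).$$
The least flow regret is again $\varphi(\ell)$, and the analogue of $M$ is Lipschitz in both arguments. The construction of $z$, the bounds (8) and the identity (10) therefore carry over. The planner lets type $c$ explore if $c-(1-c)\ell<\mu$ and does not if the reverse inequality holds.

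For $\ell<\ell^{FB}$ we have $\kappa v\ell<\underline c-(1-\underline c)\ell$. So $z_0$ solves the planner's equation and no one explores. For $\ell>\ell^{FB}$, zero exploration would imply $\mu\ge\kappa v\ell>\underline c-(1-\underline c)\ell$. Types near $\underline c$ would then have to explore, a contradiction. This proves (5).

If $\underline c=0$, both thresholds are zero. If $H$ is degenerate, both equal $k/(1+\kappa)$. Otherwise put $\ell=\ell^{FB}<\underline k$. For each $y$ with $F(y)>0$,
$$\begin{aligned}\varphi(y)-v\ell(1+\kappa F(y))&=\int_{k\le y}(1+\ell)(c-\underline c)\,dH+\int_{k>y}(1-c)(y-\ell)\,dH\\&\ge\int\min\{c-\underline c,\ (1-c)(\underline k-\ell)\}\,dH.\end{aligned}$$
The last integral is positive and independent of $y$. Hence $\ell^*>\ell^{FB}$. ∎

## Appendix III. Proof of Proposition 4

**Step 1: a price for exploration.** For $B\ge v$, $\ell<\underline k$ and $y\ge\underline k$, define
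$$N(y;B,\ell)=B(y-\ell)-S(y),\qquad P(B,\ell)=\inf_{y:\,F(y)>0}\frac{N(y;B,\ell)}{F(y)}.$$
Since $N=(B-v)(y-\ell)+\varphi(y)-v\ell\ge v(\underline k-\ell)$, the price $P$ is positive. It is nonincreasing and concave in $\ell$. As an infimum of continuous nondecreasing functions of $B$, it is nondecreasing and right-continuous in $B$. It is concave in $(B,B\ell)$, and hence locally Lipschitz where $B>v$. By (4),

$$P(v,\ell)<\kappa v\ell\iff\ell>\ell^*. \tag{11}$$

For $B>v$, the function $N$ is strictly increasing and unbounded in $y$, and the infimum is attained.

*Claim.* Let $v\le B_2\le B_1$, $B_1>v$ and $\ell_2<\ell_1$. If $y_i$ attains $P(B_i,\ell_i)$, then

$$y_2\ge y_1\quad\text{and}\quad\frac{y_2-\ell_2}{F(y_2)}\ge\frac{y_1-\ell_1}{F(y_1)}. \tag{12}$$

The function $S$ is convex and vanishes up to $\underline k$. So $S(y)/(y-\ell)$ is nondecreasing in $y$, and it is less than $v$. Therefore
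$$\frac{N(y;B_2,\ell_2)}{N(y;B_1,\ell_1)}=\frac{B_2-S(y)/(y-\ell_2)}{B_1-S(y)/(y-\ell_2)}\left(1+\frac{B_1(\ell_1-\ell_2)}{N(y;B_1,\ell_1)}\right)$$
is strictly decreasing in $y$. If $y_2<y_1$, optimality of $y_1$ in the first problem would make it strictly better than $y_2$ in the second. Hence $y_2\ge y_1$. Next, optimality of $y_1$ gives
$$\frac{y_1-\ell_1}{F(y_1)}\Big(B_1-\frac{S(y_1)}{y_1-\ell_1}\Big)\le\frac{y_2-\ell_1}{F(y_2)}\Big(B_1-\frac{S(y_2)}{y_2-\ell_1}\Big).$$
The factor in parentheses is positive and is no larger on the right than on the left. Since $\ell_2<\ell_1$, the claim follows.

For fixed $B>v$, the claim implies that the minimizer is unique for all but countably many $\ell$. At such a point, minimizers for nearby parameters are bounded and converge to it, by lower semicontinuity of $N/F$. Their values of $F=N/P$ converge too. The two envelope inequalities then show that $P$ is differentiable there, with

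$$\partial_BP=\frac{y-\ell}{F(y)},\qquad\partial_\ell P=-\frac{B}{F(y)}. \tag{13}$$

**Step 2: the form of the policy.** Let
$$b(\ell,\mu)=\sup_{y\ge\underline k}\frac{S(y)+\mu F(y)}{y-\ell},\qquad B(\ell)=b(\ell,\mu(\ell)).$$
The ratio tends to $v$ as $y\to\infty$. So $B\ge v$, and the supremum is attained if $B>v$. For every $L\in\mathcal L(\ell)$,
$$\begin{aligned}v\ell^0-\mathbb E[\varphi(L)-\mu F(L)]&=v(\ell^0-\mathbb EL)+\mathbb E[S(L)+\mu F(L)]\\&\le v(\ell^0-\mathbb EL)+B(\mathbb EL-\ell)\le B(\ell^0-\ell).\end{aligned}$$
If $B=v$, the bound is attained by $L\equiv\ell$. If $B>v$, it is attained by targeting a maximizer $y$, which is feasible because $y\ge\underline k>\ell^0$. Thus (9) becomes

$$v\ell^0-z=\rho\mu+(\ell^0-\ell)B. \tag{14}$$

By Step 4 of Appendix II, $B>v$ on $(\ell^*,\ell^0)$, and $B=v$ below $\min\{\ell^*,\ell^0\}$. This proves (i). When $B>v$, the maximizers in (7) are exactly the minimizers defining $P(B,\ell)$, and $P(B,\ell)=\mu$.

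**Step 3: the target does not fall.** Suppose $\ell^0>\ell^*$, and let $T<\infty$ be the date at which $\ell_t=\ell^*$. Write $B_t=B(\ell_t)$ and $\mu_t=\mu(\ell_t)$.

Because $y-\ell\ge\underline k-\ell^0>0$, the function $b$ is Lipschitz on bounded sets. It is nondecreasing in $\mu$. Since $\rho>0$ and $z$ is Lipschitz, (14) shows that $\mu$ is Lipschitz in $\ell$, and then so is $B$. By continuity, $B_T=v$ and $\mu_T=\kappa v\ell^*$.

Fix a date $t<T$ at which the derivatives exist and (1) holds. Put $y=y_t$ and $F=F(y_t)$, and let $s$ be given by (6), so that $a=sF$. The function
$$\tau\mapsto B_\tau(y-\ell_\tau)-S(y)-\mu_\tau F$$
is nonnegative and vanishes at $t$. Hence $\dot B(y-\ell)=B\dot\ell+F\dot\mu$. Differentiating (14) and substituting gives
$$r\mu(\rho+a)=(\rho+a)\dot\mu-B(1-s)\dot\ell.$$
Using (1), we obtain

$$\dot\mu=r\mu-\lambda\ell B(1-s),\qquad \dot B\,(y-\ell)=r\mu F-\lambda\ell B(\rho+F). \tag{15}$$

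Let $g_t=\lambda\ell_tB_t-r\mu_t$. Then $g_T>0$, because $r\kappa<\lambda$. Wherever $g>0$, (15) gives $\dot B<0$ and $\dot\mu\ge-g$, so $\dot g\le rg$. If $g$ had a last zero before $T$, then $e^{-rt}g_t$ would be nonincreasing from that date, contradicting $g_T>0$.

So $g>0$ on $[0,T]$, and $B_t$ is strictly decreasing. By (12), $y_t$ is nondecreasing. Any minimizer in (4) attains $P(v,\ell^*)$, so (12) also gives the upper bound in (ii).

**Step 4: a bound at each date.** Mark the path of the policy in (i) with a bar. Set $B_t=v$ for $t\ge T$, with $T=0$ if $\ell^0\le\ell^*$. From now on $B_t$ is this fixed function of time.

Take any random disclosure policy. Each $\xi$ determines a no-news path with exposure $x_t=\int_0^t(\rho+a_\tau)d\tau$ and odds $\ell_t=\ell(x_t)$, where $\ell(x)=\ell^0e^{-\lambda x}$. Let $\mathbb E$ denote expectation over $\xi$ and messages given $\omega=0$, and let $L$ be an agent's posterior odds at $t$.

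The joint law of $\xi$ and the message on the event "good without news" has density $\ell_t$ with respect to their joint law on the event "bad." Bayes' rule and the payoff calculation of Lemma 1 therefore give
$$L\ge\mathbb E[\ell_t\mid L],\qquad \mathbb EL\le\ell^0,\qquad \Phi_t=\mathbb E\varphi(L),\qquad a_t\le\mathbb E[F(L)\mid\xi].$$

Where $F(L)>0$, the definition of $P$ gives $B_tL-S(L)\ge B_t\ell_t+P(B_t,\ell_t)F(L)$. On the event $F(L)=0$ we have $S(L)=0$, and the same inequality holds after taking expectations over that event. Consequently

$$\Phi_t+(B_t-v)\ell^0\ \ge\ \mathbb E[B_tL-S(L)]\ \ge\ \mathbb E\big[B_t\ell_t+P(B_t,\ell_t)a_t\big]. \tag{16}$$

The policy in (i) satisfies (16) with equality.

Define
$$\hat P(t,x)=\begin{cases}P(B_t,\ell(x)),&t<T,\\ \min\{P(v,\ell(x)),\ \kappa v\ell(x)\},&t\ge T,\end{cases}$$
and put $C_t=B_t\ell(x_t)+\hat P(t,x_t)a_t$. Replacing $P$ by $\hat P$ preserves (16). It also preserves equality for the policy in (i), which does not explore after $T$. So it suffices to show, for each $\xi$, that

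$$\int_0^\infty e^{-rt}(C_t-\bar C_t)\,dt\ge0. \tag{17}$$

**Step 5: a bound for each path.** Let $\Delta(t)=\int_{\bar x_t}^{x_t}\hat P(t,x)\,dx$. This function is locally Lipschitz on $[0,T)$ and on $[T,\infty)$. For almost every $t$, differentiation gives

$$C_t-\bar C_t=\dot\Delta-r\Delta+\int_{\bar x_t}^{x_t}Q(t,x)\,dx, \tag{18}$$

where
$$Q=-\lambda\ell(x)B_t-\rho\,\partial_x\hat P+r\hat P-\partial_t\hat P.$$
We show that the integral in (18) is nonnegative.

Suppose $t<T$. By (13), for almost every $x$,
$$Q=-\lambda\ell B_t\Big(1+\frac{\rho}{F(y)}\Big)+rP(B_t,\ell)-\dot B_t\,\frac{y-\ell}{F(y)},$$
where $\ell=\ell(x)$ and $y$ attains $P(B_t,\ell)$. By (12) and $\dot B_t\le0$, each of the three terms is nondecreasing in $x$, for any selection of minimizers. At $x=\bar x_t$ and $y=y_t$, their sum is zero by (15). So $Q\le0$ to the left of $\bar x_t$ and $Q\ge0$ to the right.

Suppose $t>T$. Where $\ell(x)<\ell^*$, (11) gives $\hat P=\kappa v\ell$, and so $Q=0$. Where $\ell(x)>\ell^*$, we have $\partial_x\hat P\ge0$ and $\hat P\le\kappa v\ell$, so $Q\le(r\kappa-\lambda)v\ell<0$. The latter region lies to the left of $\bar x_t$. The integral is nonnegative in this case too.

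Now $\Delta(0)=0$, and $\Delta$ grows at most linearly. Integrating (18) proves (17) if $T=0$. If $T>0$, it bounds the left side of (17) from below by
$$e^{-rT}[\Delta(T-)-\Delta(T)]=e^{-rT}\int_{\bar x_T}^{x_T}\big(P(v,\ell(x))-\kappa v\ell(x)\big)^+dx.$$
By (11), the integrand vanishes for $x<\bar x_T$, so this expression is nonnegative. This proves (17), and hence (iii). ∎

## Appendix IV. Proof of Proposition 5

By (10), transparency is optimal exactly when $L\equiv\ell$ is a minimizer in (3) for almost every $\ell\le\ell^0$.

Suppose $F/\varphi$ is nonincreasing. Fix $\ell$, and let $\eta=F(\ell)/\varphi(\ell)$. For $L\in\mathcal L(\ell)$, put $\Phi=\mathbb E\varphi(L)\ge\varphi(\ell)$. Then $\mathbb EF(L)\le\eta\Phi$. Since $0\le z\le\varphi(\ell)$,
$$\frac{\Phi-z}{\rho+\mathbb EF(L)}\ge\frac{\Phi-z}{\rho+\eta\Phi}\ge\frac{\varphi(\ell)-z}{\rho+F(\ell)}.$$
So transparency is optimal.

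Conversely, suppose $F(y)/\varphi(y)>F(\ell_1)/\varphi(\ell_1)$ for some $\ell_1<y$. Fix a small $\rho>0$. By right continuity, there is an $\varepsilon\in(0,y-\ell_1)$ such that
$$\frac{\varphi(y)}{\rho+F(y)}+\varepsilon<\frac{\varphi(\ell)}{\rho+F(\ell)}\quad\text{for all }\ell\in[\ell_1,\ell_1+\varepsilon].$$
Take $\ell^0=y$, so that $L\equiv y$ is feasible. By (8), $z/\rho<\varepsilon$ throughout when $r$ is small. Then $L\equiv y$ is strictly better than $L\equiv\ell$ on this interval, and transparency is not optimal.

For the stated densities, put $q=y/(1+y)$. The substitution $1-c=(1-q)w$ gives
$$\frac{\varphi'(y)}{F'(y)}=\int_0^1w^n\Big(w+\frac{1-w}{q}\Big)^{m-1}dw.$$
If $m\le1$, this is nondecreasing in $y$. Since $\varphi(0)=F(0)=0$, so is $\varphi/F$. If $m>1$, then $F/\varphi$ is positive and tends to zero as $y\downarrow0$, so it cannot be nonincreasing. ∎

## Appendix V. Proof of Proposition 6

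Here we work with probabilities. Let $h$ be the density, and define
$$U(q)=\int_0^qH(c)\,dc,\qquad G=\rho+H,\qquad R(q)=vq-U(q).$$
The function $U$ is flow surplus at belief $q$, and $U(1)=v$. Since $R(q)=(1-q)\varphi(q/(1-q))$, the ratio $\varphi/F$ is concave in odds if and only if $R/H$ is concave on $(0,1)$. For the two families mentioned after the proposition, $R/H$ equals $(q^{1-m}-q)/(1+m)$ and $(1-q)/(1+n)$, respectively.

**Step 1: comparison with transparency.** Let $\Lambda_x\in[0,\infty]$ be the likelihood ratio of the signal up to exposure $x$. From prior $p$, the belief is $X_x=p\Lambda_x/(p\Lambda_x+1-p)$. It is a right-continuous martingale, and it is Markov both unconditionally and given $\omega$. The normalized value of transparency is
$$V(p)=\mathbb E_p\int_0^\infty e^{-K_x}U(X_x)\,dK_x,\qquad K_x=\int_0^x\frac{r\,dw}{G(X_w)}.$$
Convexity of $U$ gives $U(p)\le V(p)\le vp$. These bounds and dominated convergence show that $V$ is continuous on $[0,1]$. Let $D=(V-U)/G$.

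By the Markov property, $e^{-K_x}V(X_x)+\int_0^xe^{-K}U(X)\,dK$ is a martingale. Integrating $e^K$ against it shows that
$$V(X_x)-r\int_0^xD(X_w)\,dw$$
is a martingale.

For any policy, let $p_t=X_{x_t}$ be the designer's belief and $q_t$ an agent's belief. Then $\mathbb E[p_t\mid q_t]=q_t$, and $\dot x_t$ is the expectation of $G(q_t)$ given the designer's information. Optional sampling at the bounded stopping time $x_t$ gives
$$\mathbb EV(p_t)=V(p^0)+r\int_0^t\mathbb E[G(q_\tau)D(p_\tau)]\,d\tau.$$
The policy's normalized gain over transparency is therefore

$$\int_0^\infty re^{-rt}\,\mathbb E\psi(p_t,q_t)\,dt,\qquad \psi(p,q)=U(q)-U(p)+[G(q)-G(p)]D(p). \tag{19}$$

**Step 2: $V(p)/p$ is nondecreasing.** Put $\tilde V(p)=V(p)/p$ and $\tilde U(p)=U(p)/p$. Conditioning on $\omega=1$ changes the measure by the density $X_x/p$. Hence
$$\tilde V(p)=\mathbb E_p\Big[\int_0^\infty e^{-K}\tilde U(X)\,dK\ \Big|\ \omega=1\Big].$$
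As in Step 1, $\tilde V(X_x)-r\int_0^x[(\tilde V-\tilde U)/G](X_w)\,dw$ is a martingale given $\omega=1$.

Let $X'$ start from $p'>p$ and use the same $\Lambda$, so that $X'\ge X$. The functions $\tilde U$ and $G$ are nondecreasing, and $\tilde V\ge\tilde U$. Thus
$$\frac{\tilde V(X')-\tilde U(X')}{G(X')}\le\frac{\tilde V(X')-\tilde U(X)}{G(X)}.$$
With $K$ still computed from $X$, it follows that $e^{-K_x}\tilde V(X'_x)+\int_0^xe^{-K}\tilde U(X)\,dK$ is a bounded supermartingale given $\omega=1$. Letting $x\to\infty$ gives $\tilde V(p')\ge\tilde V(p)$.

**Step 3: a family of concave functions.** Suppose $R/H$ is concave. For $\sigma\le v$, let $d_\sigma(p)=(\sigma p-U(p))/G(p)$. We claim that $d_\sigma$ is concave on the interval where it is nonnegative. Differentiating twice gives
$$-G^2d_\sigma''=h(\rho+2\sigma-H)+(\sigma p-U)\Big(h'-\frac{2h^2}{\rho+H}\Big).$$
When $\sigma p\ge U$, the right side is nondecreasing in $\rho$. It therefore suffices to show that it is nonnegative at $\rho=0$.

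At $\rho=0$ it is affine in $\sigma\in[U(p)/p,\,v]$, so we check the endpoints. At $\sigma=v$ it is nonnegative because $R/H$ is concave. At $\sigma=U(p)/p$ it equals $h(2U/p-H)$, which is nonnegative because $H$ is concave and $H(0)=0$. This proves the claim.

**Step 4: sufficiency.** Fix $q\in(0,1)$, and let $\sigma=V(q)/q$. By Step 2, $D\le d_\sigma^+$ below $q$ and $D\ge d_\sigma^+$ above $q$. Hence
$$\psi(p,q)\le\chi(p):=U(q)-U(p)+[G(q)-G(p)]\,d_\sigma^+(p).$$
Let $\bar p\in[q,1]$ solve $U(\bar p)=\sigma\bar p$. On $[0,\bar p]$ we have $\chi(p)=U(q)-\sigma p+G(q)d_\sigma(p)$. This is concave and vanishes at $q$. With $\eta$ equal to its left derivative at $q$, we get $\chi(p)\le\eta(p-q)$ on $[0,\bar p]$.

On $[\bar p,1]$ we have $\chi(p)=U(q)-U(p)$. If $\bar p=q$, then $\eta=-H(q)$, and the bound extends by convexity of $U$. If $\bar p>q$, the bound holds at $\bar p$. It extends because $(U(q)-U(p))/(p-q)$ is nonincreasing in $p$.

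Thus $\psi(p,q)\le\eta(p-q)$ for all $p$. Since $\mathbb E[p_t\mid q_t]=q_t$, the conditional expectation of $\psi(p_t,q_t)$ given $q_t\in(0,1)$ is at most zero. If $q_t\in\{0,1\}$, then $p_t=q_t$ almost surely and $\psi=0$. So (19) is nonpositive, and transparency is optimal.

**Step 5: necessity.** Suppose $R/H$ is not concave. For small $\rho>0$, there are interior beliefs $p',p''$ and a weight $w\in(0,1)$ such that, with $q=wp'+(1-w)p''$,
$$w\frac RG(p')+(1-w)\frac RG(p'')>\frac RG(q).$$
Let $Z_x=\omega x+W_x$, with $W$ a standard Brownian motion. Since $x_t\ge\rho t$, beliefs converge to $\omega$. So $V(p)\to vp$ and $D\to R/G$ as $r\downarrow0$. We can therefore fix $r>0$ such that
$$w\psi(p',q)+(1-w)\psi(p'',q)>0.$$

Choose small disjoint intervals around $p'$ and $p''$. Under transparency, $p_1$ falls in each with positive probability, because $X$ has positive probability of staying in that interval for all $x\in[\rho,1+\rho]$. Using $\xi$, the designer selects an event $A$ of positive probability, known to her at date 1, on which the two intervals have conditional probabilities $w$ and $1-w$. Let $\hat q=\mathbb E[p_1\mid A]$. If the intervals are small enough, continuity gives $\mathbb E[\psi(p_1,\hat q)\mid A]>0$.

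On $A$, and only during $[1,1+\varepsilon]$, the designer tells agents nothing except that $A$ has occurred. Their belief is then $\hat q$. In all other cases she reports her belief, so $\psi=0$. By continuity of paths, $\mathbb E[\psi(p_t,\hat q)\mid A]$ stays positive on $[1,1+\varepsilon]$ when $\varepsilon$ is small. Hence (19) is strictly positive. ∎
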